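# Absolute Stability of Consensus with Monotone Outputs on Time-Varying Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the standard consensus algorithm for scalar single-integrator agents on a time-varying directed graph. Each state is measured through its own fixed, nondecreasing output map that vanishes at the origin, such as a saturation, a dead zone or an unknown gain. For 1-Lipschitz output maps, we prove that all solutions converge, for all such maps and all integrable disturbances, if and only if the graph is approximately reciprocal. The length of a trajectory is then at most a constant times the sum of its initial distance from output agreement and the $L^1$ norm of the disturbance. The constant does not depend on the output maps. On every other graph, two saturation levels and an arbitrarily small disturbance produce an unbounded state. For continuous output maps with no slope bound, the same uniform estimate holds if and only if the graph is cut-balanced.

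## I. INTRODUCTION

Consensus algorithms let a group of agents agree on a value through exchanges between neighbors [1], [2]. For $N$ single-integrator agents with states $x_i$ and measured outputs $y_i$, the standard algorithm is

$$\dot x_i=\sum_{j=1}^N\alpha_{ij}(t)(y_j-y_i),\qquad i\in\mathcal V:=\{1,\dots,N\}.\tag{1}$$

When $y=x$, its behavior on time-varying directed graphs is well understood. Hendrickx and Tsitsiklis [3] proved that trajectories have finite length on cut-balanced graphs. Martin and Hendrickx [4] proved convergence when the balance holds only over time windows of bounded total weight. Parasnis, Franceschetti and Touri [5] introduced approximate reciprocity, and showed that it characterizes the linear systems with a uniformly positive absolute probability sequence.

A real sensor reports $y_i=h_i(x_i)$, and often little is known about $h_i$ beyond monotonicity. On fixed graphs, monotone outputs are treated in [6], which names switching graphs as a future problem, and passive agents are treated in [7]. Lim and Ahn [8] found the exact domain of attraction of consensus under output saturations, for time-varying undirected graphs and for fixed strongly connected graphs. They left open time-varying directed graphs and the speed of convergence.

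Two cases are within reach of the linear theory. If the maps $h_i$ are identical, the sorting argument of [3] still works on cut-balanced graphs. If their slopes lie between two positive constants, then $y$ solves a linear consensus system with comparable weights.

For different maps with no lower slope bound, even boundedness is in question. No weighted average need be invariant. A state can leave the convex hull of the initial states, so results such as [9] do not apply. An agent can also store a large state behind a flat part of its output map and release it later, when its influence is greater. Therefore, this paper asks which time-varying directed graphs tolerate all monotone outputs.

The contributions are as follows. First, for 1-Lipschitz output maps, these graphs are exactly the approximately reciprocal ones (Theorem 4.1). No dwell time, connectivity or uniform bound on the weights is assumed. Second, trajectory length is bounded by a constant independent of the output maps. Without a slope bound, this uniform estimate characterizes the cut-balanced graphs (Theorem 3.1). Third, under additional connectivity conditions, we obtain the optimal worst-case order of output agreement, and a nonlinear invariant that takes the place of the average in the criterion of [8].

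Section II states the problem. Sections III and IV treat cut-balanced and general graphs, Section V gives extensions, Section VI gives examples, and Section VII concludes. The inequality behind the sufficiency proofs is proved in the Appendix.

## II. PROBLEM STATEMENT AND PRELIMINARIES

We write $|\cdot|$ for the $\ell^1$ norm, $\xi^+$ for the componentwise positive part, and $1[\cdot]$ for an indicator. Statements about derivatives hold almost everywhere. Two standard facts about absolutely continuous functions are used:

- Two such functions have equal derivatives almost everywhere on the set where they agree.
- The image of a measurable set $E$ under such a function $f$ has measure at most $\int_E|\dot f|$.

### A. Graph Theory

A time-varying directed graph $\mathcal G(t)$ on $N\ge2$ nodes is a family of nonnegative, locally integrable weights $\alpha_{ij}$ on $[0,\infty)$. For a nonempty proper subset $S\subset\mathcal V$, let

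$$\alpha_S^{\rm in}=\sum_{i\in S,\,j\notin S}\alpha_{ij},\qquad \alpha_S^{\rm out}=\sum_{i\notin S,\,j\in S}\alpha_{ij}$$

be the influence that $S$ receives and the influence that it exerts.

**Definition 2.1** (Approximate reciprocity [5]). Let $K\ge1$ and $\beta\ge0$. The graph is *$(K,\beta)$-reciprocal* if, for every $S$ and every compact interval $I$,

$$\int_I\alpha_S^{\rm out}\,dt\le K\int_I\alpha_S^{\rm in}\,dt+\beta.\tag{2}$$

It is *approximately reciprocal* if (2) holds for some $K$ and $\beta$. It is *cut-balanced* [3] if (2) holds with $\beta=0$, that is, if $\alpha_S^{\rm out}\le K\alpha_S^{\rm in}$ almost everywhere.

**Definition 2.2.** The graph is *integrally connected* if the pairs $\{i,j\}$ with $\int_0^\infty(\alpha_{ij}+\alpha_{ji})\,dt=\infty$ form a connected graph.

**Remark 2.1.** Undirected and weight-balanced graphs are $(1,0)$-reciprocal. Now suppose time is divided into windows, each of total weight at most $m$, and that in each window the edges of integrated weight at least $\delta>0$ form a strongly connected graph. Then (2) holds with $K=m/\delta$ and $\beta=2m$. This covers every periodic graph with a strongly connected union, even if only one directed edge is active at a time.

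### B. Problem Formulation

An *output map* is a continuous nondecreasing function $h:\mathbf R\to\mathbf R$ with $h(0)=0$. The saturation with level $s>0$ is $h(a)=\operatorname{sign}(a)\min\{|a|,s\}$. We consider maximal Carathéodory solutions of

$$\dot x_i=\sum_{j=1}^N\alpha_{ij}(t)(y_j-y_i)+d_i(t),\qquad y_i=h_i(x_i),\qquad t\ge t_0,\tag{3}$$

where the disturbance satisfies $\|d\|:=\int_{t_0}^\infty|d|\,dt<\infty$. Define the output agreement set and the total interaction by

$$\Omega=\{z\in\mathbf R^N:h_1(z_1)=\dots=h_N(z_N)\},\qquad J=\int_{t_0}^\infty\sum_{i,j}\alpha_{ij}|y_j-y_i|\,dt.$$

For $y=x$, the quantity $J$ appears in [3], and it is related to the $s$-energy of [10] at $s=1$.

**Definition 2.3.** The graph is *absolutely stable* for a class of output maps if there is a constant $\Gamma$ with the following property. For all $h_1,\dots,h_N$ in the class, all $t_0\ge0$ and all integrable $d$, every solution exists on $[t_0,\infty)$ and satisfies

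$$J\le\Gamma\big(\operatorname{dist}(x(t_0),\Omega)+\|d\|\big).\tag{4}$$

**Lemma 2.1.** If (4) holds, the trajectory has length at most $J+\|d\|$ and converges to some $x^*$. Moreover, $h_i(x_i^*)=h_j(x_j^*)$ whenever $\int_0^\infty\alpha_{ij}\,dt=\infty$. If $d=0$, then $|x(t)-z|\le(1+\Gamma)|x(t_0)-z|$ for all $z\in\Omega$.

*Proof:* Equation (3) gives $\int|\dot x|\le J+\|d\|$, which proves the first and last claims. If $|y_j-y_i|$ had a positive limit on an edge of infinite total weight, $J$ would be infinite. ∎

## III. CUT-BALANCED GRAPH

We begin with the main technical result, whose proof is in the Appendix.

**Lemma 3.1** (Exchange inequality). For $n\ge1$ and $K\ge1$ there is a constant $C_n(K)\ge1$ with the following property. Let $h_1,\dots,h_n$ be continuous and nondecreasing, let $x:[0,T]\to\mathbf R^n$ be absolutely continuous, and put $y_i=h_i(x_i)$. Suppose that nonnegative integrable functions $w,o_1,\dots,o_n$ satisfy

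$$\dot x_i\le w-o_i+K\sum_{j:\,y_j>y_i}o_j,\qquad i=1,\dots,n.\tag{5}$$

Let $W=\int_0^Tw\,dt$ and $O=\int_0^T\sum_io_i\,dt$. Then

$$O\le C_n(K)\big(W+|(x(0)-x(T))^+|\big),\tag{6}$$

and, whenever $h_1(z_1)=\dots=h_n(z_n)$,

$$|(x(T)-z)^+|\le C_n(K)\big(W+|(x(0)-z)^+|\big).\tag{7}$$

One can take $C_n(K)\le(2K)^{n^{O(n^2)}}$.

In the water picture used for averaging in [11], $x_i$ is the content of a tank of arbitrary shape, $y_i$ is its level, $o_i$ is its outflow and $w$ is an external input. Each unit of outflow may give every lower tank up to $K$ units. The lemma says that this amplification cannot sustain itself, whatever the shapes.

To bring (3) into the form (5), we sort the outputs, as is done for the states in [3]: $y_{(1)}\ge\dots\ge y_{(N)}$. For $1\le k<N$, define

$$g_k=y_{(k)}-y_{(k+1)},\quad S_k=\{i:y_i>y_{(k+1)}\},\quad p_k=g_k\alpha^{\rm out}_{S_k},\quad q_k=g_k\alpha^{\rm in}_{S_k},$$

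with $p_k=q_k=0$ when $g_k=0$. Also put $o_i=\sum_j\alpha_{ij}(y_i-y_j)^+$ and $w=|d|$.

**Lemma 3.2.** On any graph, every solution of (3) satisfies

$$\dot x_i\le w-o_i+\sum_{k:\,i\notin S_k}p_k,\qquad \sum_{l\le k}q_l\le\sum_{j\in S_k}o_j,\tag{8}$$

$$\sum_{i,j}\alpha_{ij}|y_j-y_i|=\sum_io_i+\sum_kp_k.\tag{9}$$

*Proof:* We have $(y_j-y_i)^+=\sum_kg_k1[j\in S_k,\,i\notin S_k]$. Multiply by $\alpha_{ij}$. Summing over $j$ gives the first inequality in (8), and summing over $i$ and $j$ gives (9). Multiplying by $\alpha_{ji}$ instead, and summing over all $i$ and all $j\in S_k$, gives the second inequality, since $S_l\subseteq S_k$ for $l\le k$. ∎

The next lemma is used for necessity.

**Lemma 3.3.** Fix $S$, $I=[t_0,t_1]$ and $\kappa>0$, and let $d=0$. Take $h_i(a)=\kappa a$ and $x_i(t_0)=1/\kappa$ for $i\in S$. Take $h_i\equiv0$ and $x_i(t_0)=0$ for $i\notin S$. If $|x(t_1)|\le M|x(t_0)|$, then

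$$\int_I\alpha_S^{\rm out}\le\frac{MN}{\kappa}\exp\Big(\kappa\int_I\alpha_S^{\rm in}\Big).\tag{10}$$

*Proof:* The outputs in $S$ solve a linear system with nonnegative off-diagonal coefficients. By comparison, $\exp(-\kappa\int_{t_0}^t\alpha_S^{\rm in})\le y_i(t)\le1$ for $i\in S$. Hence $\sum_{i\notin S}x_i(t_1)\ge\exp(-\kappa\int_I\alpha_S^{\rm in})\int_I\alpha_S^{\rm out}$, while $|x(t_0)|\le N/\kappa$. ∎

**Theorem 3.1.** The following are equivalent.

1. The graph is cut-balanced.
2. The graph is absolutely stable for the class of all output maps.
3. There is $M$ such that $|x(t)|\le M|x(t_0)|$ for all $t\ge t_0\ge0$, all linear outputs $y_i=\kappa_ix_i$ with $\kappa_i>0$, and all solutions with $d=0$.

On a $(K,0)$-reciprocal graph, one can take $\Gamma=6KC_N(K)^2$.

*Proof:* (Necessity) Statement 2 implies statement 3 by Lemma 2.1 with $z=0$. Assume statement 3. Letting the gains outside $S$ tend to zero, continuous dependence shows that the hypothesis of Lemma 3.3 holds for every $\kappa$. Take $\kappa=1/(\eta+\int_I\alpha_S^{\rm in})$ and let $\eta\downarrow0$. Then (10) gives $\int_I\alpha_S^{\rm out}\le3MN\int_I\alpha_S^{\rm in}$.

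(Sufficiency) Assume statement 1, so that $p_k\le Kq_k$. The sets $S_k$ are nested, and if $i\notin S_k$, then $y_j>y_i$ for all $j\in S_k$. Hence (8) implies (5).

Let $z\in\Omega$, $R=|x(t_0)-z|+\|d\|$ and $C=C_N(K)$. The function $-x$ solves (3) with output maps $-h_i(-\,\cdot)$ and disturbance $-d$. Applying (7) to $x$ and to $-x$ gives $|x(t)-z|\le2CR$, so the solution exists for all time. Then (6) gives $O\le3C^2R$ on every interval $[t_0,t]$. By (8) and (9), $J\le(1+K)\,3C^2R$. Minimizing over $z$ completes the proof. ∎

## IV. GENERAL TIME-VARYING GRAPH

When $\beta>0$, an agent can gain while no other agent loses, so (5) need not hold. We restore it by placing one virtual agent in each gap between consecutive outputs. Its position in the gap records how much imbalance the corresponding cut may still incur.

**Lemma 4.1.** Let the graph be $(K,\beta)$-reciprocal and the output maps 1-Lipschitz, and put $K'=2Ke^{2\beta}$. For each solution of (3) there are locally absolutely continuous functions $v_k\in[y_{(k+1)},y_{(k)}]$, $1\le k<N$, such that $(x,v)$ satisfies (5) with $n=2N-1$ and gain $K'$. The virtual agent $v_k$ has the identity as output map and $p_k/K'$ as outflow.

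*Proof:* For each $S$, let

$$b_S(t)=\max_{t_0\le\tau\le t}\int_\tau^t(\alpha_S^{\rm out}-K\alpha_S^{\rm in}),\qquad \phi_S=\tfrac12e^{2(b_S-\beta)}.$$

By (2), $0\le b_S\le\beta$. The function $b_S$ is an indefinite integral minus its running minimum, so

$$1/K'\le\phi_S\le\tfrac12,\qquad \dot\phi_S\ge2\phi_S(\alpha_S^{\rm out}-K\alpha_S^{\rm in}).\tag{11}$$

Define the locally absolutely continuous functions

$$v_k=y_{(k)}-\sum_{S:\,\#S=k}\phi_S\Big(\min_{i\in S}y_i-\max_{i\notin S}y_i\Big)^+.$$

If $g_k=0$, the sum vanishes. If $g_k>0$, only $S=S_k$ contributes, and $v_k$ lies strictly inside the gap.

Put $\Pi(a)=w+\sum_{l:\,v_l>a}p_l$, which is nonnegative and nonincreasing in $a$. When $g_l>0$, we have $i\notin S_l$ exactly when $v_l>y_i$. Thus (8) reads

$$\dot x_i\le\Pi(y_i)-o_i,$$

which gives (5) for the real agents. Since $h_i$ is nondecreasing and 1-Lipschitz, $\dot y_i\le(\dot x_i)^+\le\Pi(y_i)$. Therefore

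$$\dot y_{(k)}\le\Pi(y_{(k)}).\tag{12}$$

For the virtual agents there are two cases.

1) On the set where $g_k=0$, we have $v_k=y_{(k)}$ and $p_k=0$, so (12) gives (5).

2) On the open set where $g_k>0$, the set $S_k$ is locally constant. Write $\phi=\phi_{S_k}$. We have $\Pi(y_{(k)})\le\Pi(v_k)$ and $\Pi(y_{(k+1)})=\Pi(v_k)+p_k$. By (11), (12) and (8),

$$\begin{aligned}\dot v_k&=(1-\phi)\dot y_{(k)}+\phi\dot y_{(k+1)}-\dot\phi g_k\\&\le\Pi(v_k)+\phi p_k-2\phi(p_k-Kq_k)\\&\le\Pi(v_k)-\frac{p_k}{K'}+K\sum_{j:\,y_j>v_k}o_j,\end{aligned}$$

which again gives (5). ∎

**Lemma 4.2.** If the graph is not approximately reciprocal, there are a set $S$ and compact intervals $I_1,I_2,\dots$ with $\int_{I_k}\alpha_S^{\rm in}\le1$ and $\int_{I_k}\alpha_S^{\rm out}\ge4^k$.

*Proof:* Otherwise there is $K\ge1$ such that, for every $S$, $\int_I\alpha_S^{\rm out}\le K$ whenever $\int_I\alpha_S^{\rm in}\le1$. Any compact interval $I$ splits into at most $1+\int_I\alpha_S^{\rm in}$ intervals of that kind. The graph would then be $(K,K)$-reciprocal. ∎

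We can now prove the main result.

**Theorem 4.1.** For any time-varying directed graph, the following are equivalent.

1. The graph is approximately reciprocal.
2. The graph is absolutely stable for the class of 1-Lipschitz output maps.
3. For all 1-Lipschitz output maps and all integrable $d$, every solution converges.
4. For all saturations with levels in $\{1,2\}$ and all integrable $d$, every solution is bounded.
5. There is $M$ such that $|x(t)|\le M|x(t_0)|$ for all $t\ge t_0\ge0$, all saturation outputs, and all solutions with $d=0$.
6. Statement 5 holds with the saturations replaced by linear outputs $y_i=\kappa_ix_i$, $0<\kappa_i\le1$.

On a $(K,\beta)$-reciprocal graph, one can take $\Gamma=3N^2K'C_{2N-1}(K')^2$ with $K'=2Ke^{2\beta}$. If statement 1 fails, then statement 4 fails for disturbances with arbitrarily small $\|d\|$.

*Proof:* (Necessity) Suppose statement 1 fails, and take $S$ and $I_k$ from Lemma 4.2.

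The solution in Lemma 3.3 with $\kappa=1$ is a limit of solutions whose gains equal 1 on $S$ and tend to zero outside $S$. It is also a limit of solutions whose saturation levels equal 1 on $S$ and tend to zero outside $S$. So statement 5 or 6 would give $4^k\le3MN$ for every $k$ by (10), which is impossible.

Next, choose piecewise linear functions $\psi_k:[0,\infty)\to[0,1]$ that equal 1 on $I_k$ and satisfy $\int|\dot\psi_k|\le2$. Let their supports be so close to $I_k$ that $\int\psi_k\alpha_S^{\rm in}\le2$. For $0<\varepsilon\le1$, put $\psi=\varepsilon\sum_{k\ge1}2^{-k}\psi_k$. Give the agents in $S$ saturation level 2 and the others level 1, and set

$$\begin{aligned}&x_i=1+\psi,&&d_i=\dot\psi+\psi\sum_{j\notin S}\alpha_{ij}&&(i\in S),\\&x_i=1+\int_0^t\psi\sum_{j\in S}\alpha_{ij},&&d_i=0&&(i\notin S).\end{aligned}$$

Then $y_i=1+\psi$ on $S$ and $y_i=1$ outside $S$, so this solves (3). We have $\|d\|\le2(N+1)\varepsilon$ and $\int_0^\infty\psi\alpha_S^{\rm out}=\infty$. Hence $\sum_{i\notin S}x_i$ is unbounded, and statements 3 and 4 fail. By Lemma 2.1, so does statement 2.

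(Sufficiency) Assume statement 1. Let $z\in\Omega$ have common output $c$, and put $R=|x(t_0)-z|+\|d\|$ and $C=C_{2N-1}(K')$. The virtual agents of Lemma 4.1 satisfy $|v_k-c|\le|x-z|$, so

$$|(x,v)-(z,c\mathbf 1)|\le N|x-z|.$$

Now (7) gives $|(x(t)-z)^+|\le NCR$. The same argument applies to $-x$, with its own virtual agents. Hence $|x(t)-z|\le2NCR$, and the solution exists for all time.

By (6), the total outflow of all $2N-1$ agents on any interval $[t_0,t]$ is at most $C(NR+2N^2CR)\le3N^2C^2R$. By (9), $J$ is at most $K'$ times this bound, which proves statement 2. Statements 3 to 6 follow from Lemma 2.1. ∎

**Remark 4.1.** For $\lambda$-Lipschitz output maps, divide the maps by $\lambda$ and multiply the weights by $\lambda$. The theorem then applies with $\lambda\beta$ in place of $\beta$.

**Remark 4.2.** The equivalence of statements 6 and 2 is in the spirit of Kalman's conjecture on absolute stability. Uniform stability for all constant gains in $(0,1]$ implies uniform stability and convergence for all time-invariant output maps with slopes in $[0,1]$.

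## V. EXTENSIONS

### A. Speed of Output Agreement

**Corollary 5.1.** Let the graph be approximately reciprocal, the output maps 1-Lipschitz, and $d=0$. Suppose there are times $t_0<t_1<\cdots$ and $\delta>0$ such that, for each $k$, the edges with $\int_{t_{k-1}}^{t_k}\alpha_{ij}\ge\delta$ form a connected graph when directions are ignored. Then $\rho=y_{(1)}-y_{(N)}$ satisfies

$$\rho(t_k)\le\frac{N(1+1/\delta)\Gamma}{k}\operatorname{dist}(x(t_0),\Omega).$$

*Proof:* Applying (12) to $x$ and $-x$ shows that $\rho$ is nonincreasing. Let $J_k$ be the part of $J$ from $[t_{k-1},t_k]$. Each selected edge has $|y_i-y_j|\le J_k/\delta$ at some time in this window, and $y$ moves by at most $J_k$ there. Hence $\rho(t_k)\le N(1+1/\delta)J_k$. Sum over the first $k$ windows and use (4). ∎

### B. Domain of Attraction under Saturations

**Corollary 5.2.** Let the graph be approximately reciprocal and integrally connected, let $d=0$, and let the outputs be saturations with smallest level $s$. Define $\mu(t_0,\xi)$ as the average of the limit of the solution with $x(t_0)=\xi$. Then $\mu$ is constant along solutions, is continuous and nondecreasing in $\xi$, and satisfies

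$$\Big|\mu(t_0,\xi)-\frac1N\sum_i\xi_i\Big|\le\frac\Gamma N\operatorname{dist}(\xi,\Omega).\tag{13}$$

The solution converges to $c\mathbf 1$ for some $|c|\le s$ if and only if $|\mu(t_0,\xi)|\le s$.

*Proof:* By Lemma 2.1, the limit $x^*$ exists and lies in $\Omega$, and (13) holds. Invariance follows from uniqueness of solutions, and monotonicity from the comparison principle for cooperative systems.

For continuity, choose $t$ with $|x(t)-x^*|<\eta$. Solutions starting near $\xi$ satisfy the same inequality at time $t$. By Lemma 2.1, they then stay within $(1+\Gamma)\eta$ of $x^*$.

Finally, let $c\in[-s,s]$ be the common output at $x^*$. If $|c|<s$, then $x^*=c\mathbf 1$ and $\mu=c$. If $c=s$, then $x^*\ge s\mathbf 1$, so $\mu\ge s$, with equality exactly when $x^*=s\mathbf 1$. The case $c=-s$ is symmetric. ∎

On undirected graphs, $\mu$ is the average used in [8]. In general it is implicit, but (13), evaluated along the solution, approximates it with an error bound that tends to zero.

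### C. Discontinuous Outputs

For any nondecreasing $h_i$, such as a quantizer, put $h_i[a]=[h_i(a^-),h_i(a^+)]$. A solution of (3) now means a locally absolutely continuous $x$ together with measurable outputs $y_i(t)\in h_i[x_i(t)]$. Let $\Omega=\{z:\bigcap_ih_i[z_i]\ne\emptyset\}$.

**Corollary 5.3.** On a $(K,0)$-reciprocal graph, (4) holds for all nondecreasing $h_i$ with $h_i(0)=0$ and all solutions on $[t_0,\infty)$. The constant depends only on $N$ and $K$.

*Proof:* It suffices to extend Lemma 3.1, with a larger constant. Call agent $i$ *held* at time $t$ if $x_i(t)$ is one of the countably many discontinuities of $h_i$. A held agent has $\dot x_i=0$ almost everywhere, so $o_i\le w+K\sum_{y_j>y_i}o_j$. Let $\tilde o_i=0$ for held agents and $\tilde o_i=o_i$ otherwise. Adding the agents one at a time, in decreasing order of output, gives

$$w+K\sum_{y_j>a}o_j\le(1+K)^n\Big(w+K\sum_{y_j>a}\tilde o_j\Big)\quad\text{for every }a.$$

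Thus (5) holds for $\tilde o$, with gain and input multiplied by $(1+K)^n$. A bound on the total of $\tilde o$ also gives one on the total of $o$. For a held agent, the new inequality holds however the outputs are ordered, so only comparisons between agents that are not held matter. The approximation in Step 5 of the Appendix converges at all continuity points, and therefore applies. ∎

## VI. EXAMPLES

All three examples have two agents and $d=0$.

### A. A Graph That Is Not Approximately Reciprocal

Let $\alpha_{21}=1$ and $\alpha_{12}=0$. With exact measurements, the agents reach consensus. With saturation levels $2$ and $1$ and $x(0)=(2,1)$, we get $x_2(t)=1+t$. A spanning tree therefore does not suffice.

### B. Time-Varying Gains

Alternate two long phases. In the first, $y=(x_1,x_2/2)$, $\alpha_{12}=1$ and $\alpha_{21}=2$. Then $2x_1+x_2$ is conserved, and the state $(2,1)$ tends to $\frac54(1,2)$. In the second phase, the roles of the agents are exchanged.

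As the phases lengthen, the transition matrix over one period tends to a matrix with eigenvalue $25/16$. There are thus unbounded solutions, although the graph is cut-balanced and the gains stay in $[\frac12,1]$. Consequently, no argument that allows time-varying gains in a sector can prove Theorem 3.1 or 4.1.

### C. The Order $1/k$

Let $\alpha_{12}=\alpha_{21}=1$, $y_i=x_i/k$ and $x(0)=(1,0)$. Then $\rho(k)=e^{-2}/k$, while $\operatorname{dist}(x(0),\Omega)=1$. The order in Corollary 5.1 is therefore optimal among bounds that are uniform in the output maps.

## VII. CONCLUSIONS AND FUTURE WORK

For scalar agents with 1-Lipschitz output maps, approximate reciprocity is necessary and sufficient for absolute stability. Without the slope bound, the exact condition is cut-balance. Three matters are not treated here. 1) The constant $\Gamma$ is very large, and no attempt was made to optimize it. 2) The invariant $\mu$ is not given in closed form. 3) The proofs use the order of scalar outputs, and they do not cover coupled vector outputs or communication delays.

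## APPENDIX: PROOF OF LEMMA 3.1

The proof is by induction on $n$. We bound the outflow while two fixed agents are separated by a level (Lemma A.1), then the overshoot (Lemma A.2), and then the diameter of a closed trajectory (Lemma A.3). A stopping-time argument combines these bounds.

It is convenient to regard contents as functions of levels. A *process* of size $n$ consists of absolutely continuous levels $y_i$ on $[0,T]$, nondecreasing Lipschitz functions $F_i:\mathbf R\to\mathbf R$, and nonnegative integrable $o_i,w$, such that $x_i=F_i(y_i)$ satisfies (5). It is a *loop* if $y(0)=y(T)$. Write

$$F(c)=(F_1(c),\dots,F_n(c)),\qquad\Delta=|(x(0)-x(T))^+|.$$

The following operations produce processes.

* *Moving.* The levels can be moved along a straight segment, with $o=0$ and $w=|\dot x^+|$. This uses input $|(x_{\rm end}-x_{\rm start})^+|$. In particular, every process extends to a loop with input $W+\Delta$.
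* *Deleting.* A set $Q$ of agents can be removed if $K\sum_{j\in Q}o_j$ is added to $w$.
* *Cutting at level $c$.* The upper part has levels $\max\{y_i,c\}$, outflows $o_i1[y_i>c]$ and input $w$. The lower part has levels $\min\{y_i,c\}$, outflows $o_i1[y_i\le c]$ and input $w+K\sum_jo_j1[y_j>c]$.

In either part of a cut, (5) is inherited where the outflow of an agent is retained. Elsewhere, its derivative and its outflow are both zero.

We prove that every process of size $n$ satisfies

$$O\le C_n(W+\Delta).\tag{14}$$

For $n=1$, integration gives (14), and also (7), with $C_1=1$. Fix $n\ge2$, and assume (14) for all smaller sizes with the constant $C=C_{n-1}\ge1$. Define

$$P=(2nKC)^n,\quad A=5nKCP,\quad m^*=(2n+3)^n,\quad D=nA^{m^*},$$

$$\Lambda=9D,\quad B=(3n^2\Lambda^4)^n,\quad C_n=2n\Lambda^5B.$$

**Lemma A.1.** In a process of size $n$, suppose a fixed agent $j$ has $y_j\le c$ throughout.

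1) The upper part at level $c$ has total outflow at most $C\big(W+\min\{\Delta,|(x(0)-F(c))^+|\}\big)$.

2) If also a fixed agent $i$ has $y_i>c$ throughout, then $O\le3KC^2(W+\Delta)$.

*Proof:* Agent $j$ has no outflow in the upper part and can be deleted at no cost. The induction hypothesis gives the first claim. Similarly, agent $i$ can be deleted from the lower part, whose outflow is therefore at most $C(W+KC(W+\Delta)+\Delta)$. Adding the two bounds gives the second claim. ∎

**Lemma A.2.** For every process of size at most $n$ and every $c$,

$$|(x(T)-F(c))^+|\le P\big(W+|(x(0)-F(c))^+|\big).$$

*Proof:* By adding an initial move, we may assume that $y_i(0)\le c$ for all $i$, with the initial surplus included in $W$. For a nonempty set $S$ of agents, define its record level and two totals:

$$r_S(t)=\max\Big\{c,\max_{i\in S,\,\tau\le t}y_i(\tau)\Big\},\qquad O_S=\int_0^T\sum_jo_j1[y_j>r_S],\qquad U_S=W+KO_S.$$

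The function $r_S$ is absolutely continuous and nondecreasing. For $i\in S$, let $E_{S,i}=\{t:y_i(t)=r_S(t)\}$. On this set, $0\le\dot x_i\le w+K\sum_jo_j1[y_j>r_S]$. Hence

$$\operatorname{meas}x_i(E_{S,i})\le U_S.\tag{15}$$

Every level above $c$ that agent $i$ reaches is first reached at a time in $E_{\{i\},i}$. So $(x_i(T)-F_i(c))^+\le U_{\{i\}}$. If $S$ contains all agents, then $U_S=W$.

Now let $S$ be a proper subset. For $j\notin S$, consider the levels that $j$ reaches before $S$ does:

$$Y_j=\{y_j(t):y_j(t)>r_S(t)\},\qquad \tilde F_j(a)=\int_c^a1[u\in Y_j]\,F_j'(u)\,du.$$

The set $Y_j$ is a countable union of intervals. The first time that $y_j$ reaches a level in $Y_j$ belongs to $E_{S\cup\{j\},j}$. By (15), the total increase of $\tilde F_j$ is $\operatorname{meas}F_j(Y_j)\le U_{S\cup\{j\}}$.

The agents outside $S$ form a process with functions $\tilde F_j$, levels $\max\{y_j,r_S\}$, outflows $o_j1[y_j>r_S]$ and input $w+\sum_{j\notin S}\frac d{dt}\tilde F_j(r_S)$. We check (5) in two cases.

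1) On the open set where $y_j>r_S$, the new content differs from $x_j$ by a locally constant function. Every agent above $j$ lies outside $S$ and keeps its outflow. So (5) is inherited.

2) Elsewhere, the new outflow is zero, and the derivative of the new content is $\frac d{dt}\tilde F_j(r_S)$. This is covered by the input.

The new process has size less than $n$. Its levels start at $c$ and never go below $c$, so it has $\Delta=0$. The induction hypothesis gives $O_S\le C(W+\sum_{j\notin S}U_{S\cup\{j\}})$, and hence

$$U_S\le2nKC\max_{j\notin S}U_{S\cup\{j\}}.$$

Therefore $U_{\{i\}}\le(2nKC)^{n-1}W$. Summing over $i$ completes the proof. ∎

**Lemma A.3.** Every process of size $n$ satisfies $|x(t)-x(0)|\le D(W+\Delta)$ on $[0,T]$.

*Proof:* After closing the process, it suffices to show that in a loop each $x_i$ has oscillation at most $A^{m^*}W$. We may assume $W>0$ by increasing $w$ slightly. We may also redefine each $F_i$ to be constant on either side of the range of $y_i$.

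Let $f_i(a)=\max_tx_i(t)-F_i(a)$. This function is continuous and nonincreasing. It equals the oscillation of $x_i$ for $a\le\min y_i$, and it vanishes for $a\ge\max y_i$. Suppose that some oscillation exceeds $A^{m^*}W$. For each integer $0\le m\le m^*$, choose $c(m)$ with $\max_if_i(c(m))=A^mW$.

*1) Choice of levels.* Put $\ell_p=(2n+3)^p$. For a set $H$ of agents, call $(H,m)$ admissible if $\ell_{\#H}\le m\le m^*$ and

$$f_i(c(m))\le A^{m-\ell_{\#H}}W\quad\text{for all }i\notin H.$$

The set of all agents is admissible with $m=m^*$, and the empty set is never admissible. Choose an admissible pair with $\#H$ minimal, and let $\ell=\ell_{\#H-1}$. For $0\le k\le n+1$, put

$$m_k=m-2k\ell,\qquad c_k=c(m_k),\qquad\theta_k=A^{m_k}W.$$

Then $m_k\ge\ell$ and $c_0<\dots<c_{n+1}$. For $i\notin H$,

$$f_i(c_k)\le f_i(c_0)\le A^{m_{n+1}-\ell}W\le\theta_{n+1}.\tag{16}$$

For $i\in H$, we must have $f_i(c_k)>A^{m_k-\ell}W$, since otherwise $(H\setminus\{i\},m_k)$ would be admissible by (16). Thus

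$$f_i(c_k)>A\theta_{k+1}\quad(0\le k\le n),\qquad f_i(c_{n+1})>0\qquad(i\in H).\tag{17}$$

In particular, $f_i(c_0)>f_i(c_1)$. So each agent in $H$ is below $c_1$ at some time and above $c_{n+1}$ at some time.

*2) Choice of a time interval.* For $1\le k\le n+1$, let

$$\nu_k=\min_t\#\{i\in H:y_i(t)>c_k\}.$$

These $n+1$ numbers are nonincreasing and lie in $\{0,\dots,\#H-1\}$. Hence $\nu_k=\nu_{k+1}$ for some $k\le n$.

Restart the loop at a time when $Q=\{i\in H:y_i>c_k\}$ has $\nu_k$ elements. Let $\tau$ be the first time that some agent $j\in H\setminus Q$ reaches $c_{k+1}$. On $[0,\tau]$, no agent of $H\setminus Q$ is above $c_{k+1}$. Since $\nu_{k+1}=\#Q$, every agent of $Q$ stays above $c_{k+1}$ on this interval.

*3) Contradiction.* Apply the first part of Lemma A.1 on $[0,\tau]$ at level $c_{k+1}$. The total outflow of $Q$ is at most $C(W+n\theta_{k+1})\le2nC\theta_{k+1}$.

Delete $Q$. The remaining process has input at most $(1+2nKC)\theta_{k+1}$. By (16), its initial surplus above $F(c_k)$ is at most $n\theta_{k+1}$. Lemma A.2 gives

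$$F_j(c_{k+1})-F_j(c_k)\le4nKCP\,\theta_{k+1}.$$

The left side equals $f_j(c_k)-f_j(c_{k+1})$, which exceeds $(A-1)\theta_{k+1}$ by (17). This contradicts the choice of $A$. ∎

*Proof of Lemma 3.1:*

**Step 1 (Normalization).** To prove (14), it suffices to show that $O\le C_nW$ for loops. Replace $F_i(a)$ by $F_i(a)+\eta a$ and $w$ by $w+\eta(1+|\dot y|)$, letting $\eta\downarrow0$ at the end. We may thus assume that $W>0$ and that each $F_i$ is an increasing bi-Lipschitz bijection. Relabeling the levels by the map $\sum_iF_i$, we may also assume that $\sum_iF_i(c)=c$. Then $|F(c)-F(c')|=|c-c'|$. Extend the loop periodically to $[0,\infty)$.

Consider

$$G(\xi,c)=\Lambda|(\xi-F(c))^+|-|(F(c)-\xi)^+|.$$

This function is $\Lambda$-Lipschitz in $\xi$ and decreases in $c$ at rate at least 1. It therefore has a unique zero $c=V(\xi)$, which is a version of the expectile of [12]. The function $V$ is $\Lambda$-Lipschitz, and $V(F(c))=c$. Define the locally absolutely continuous function

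$$\Theta(t)=\int_0^t\Big(\sum_io_i-C_nw\Big)+B\,V(x(t)).$$

Steps 2 and 3 prove the following claim: *if $x(t_1)$ is not on the curve $F(\mathbf R)$, there is $t_2>t_1$ with $\Theta(t_2)\le\Theta(t_1)$.*

**Step 2 (A stopping time).** Let $c=V(x(t_1))$ and $\sigma=|(x(t_1)-F(c))^+|$. Then $\sigma>0$ and $|(F(c)-x(t_1))^+|=\Lambda\sigma$. Put $\epsilon=1/(n\Lambda^2)$. Let $t_2$ be the first time after $t_1$ at which

$$V(x(t_2))=c-\sigma\qquad\text{or}\qquad\int_{t_1}^{t_2}w=\epsilon\sigma.$$

This time is finite, because each period has positive input.

Let $t\in[t_1,t_2]$. Lemma A.2 gives $|(x(t)-F(c-\sigma))^+|\le P(\epsilon\sigma+2\sigma)\le3D\sigma$. Since $V(x(t))\ge c-\sigma$, we have $G(x(t),c-\sigma)\ge0$. Hence

$$|x(t)-F(c-\sigma)|\le3(1+\Lambda)D\sigma\le\Lambda^2\sigma.\tag{18}$$

The state also stays away from the curve:

$$|x(t)-F(c')|>\sigma/\Lambda\quad\text{for every }c'.\tag{19}$$

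Indeed, if (19) failed, then $c'\ge V(x(t))-\sigma\ge c-2\sigma$, and so $|(F(c)-x(t))^+|\le3\sigma$. This has two consequences:

$$|(x(t_1)-x(t))^+|\le4\sigma,\qquad |x(t)-x(t_1)|\ge(\Lambda-3)\sigma\ge6D\sigma.$$

By Lemma A.3, the first gives $|x(t)-x(t_1)|\le5D\sigma$, which contradicts the second.

**Step 3 (Outflow before the stopping time).** Suppose that $t\le t'$ lie in $[t_1,t_2]$ and $|x(t)-x(t')|\le\epsilon\sigma$. By Lemma A.3, the state stays within $2D\epsilon\sigma<\sigma/(2n\Lambda)$ of $x(t)$ throughout $[t,t']$.

For $c'=\sum_ix_i(t)$, the vector $x(t)-F(c')$ has zero sum. By (19), it has one component greater than $\sigma/(2n\Lambda)$ and one less than $-\sigma/(2n\Lambda)$. Thus two fixed agents satisfy $y_i>c'>y_j$ on all of $[t,t']$. By the second part of Lemma A.1, the outflow on this interval is at most $6KC^2\epsilon\sigma\le\sigma$.

Cover the ball (18) by at most $B$ closed cubes of side $\epsilon\sigma/n$. For each cube visited during $[t_1,t_2]$, take the interval from the first visit to the last. These intervals cover $[t_1,t_2]$, and the preceding bound applies to each. Therefore

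$$\int_{t_1}^{t_2}\sum_io_i\le B\sigma.$$

If $V(x(t_2))=c-\sigma$, this gives $\Theta(t_2)\le\Theta(t_1)$. Otherwise, the input on $[t_1,t_2]$ is $\epsilon\sigma$, and (18) gives $V(x(t_2))\le c+\Lambda^3\sigma$. Then

$$\Theta(t_2)-\Theta(t_1)\le(B+B\Lambda^3-C_n\epsilon)\sigma\le0.$$

This proves the claim.

**Step 4 (Completing the induction).** Let $Z=\{t:x(t)\in F(\mathbf R)\}$. On $Z$, all levels are equal and $V(x)=\sum_ix_i$. So (5) gives $\frac d{dt}V(x)\le nw-\sum_io_i$, and hence $\dot\Theta\le0$ almost everywhere on $Z$.

Suppose that $O>C_nW$ over one period. Then $\Theta(t)\to\infty$. For each $\theta\ge\Theta(0)$, let $t_\theta$ be the last time at which $\Theta=\theta$. We have $\Theta>\theta$ after $t_\theta$, so the claim forces $t_\theta\in Z$. Also, $\dot\Theta(t_\theta)\ge0$ whenever this derivative exists.

All the times $t_\theta$ therefore lie in the union of a null set and the set $\{\dot\Theta=0\}$. The image of this union under $\Theta$ is null, yet it contains $[\Theta(0),\infty)$. This contradiction proves (14).

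The definitions of the constants give $\log(2KC_n)\le n^{O(n)}\log(2KC_{n-1})$, and hence $C_n\le(2K)^{n^{O(n^2)}}$.

**Step 5 (General output maps).** Let $x$ and $h_i$ be as in Lemma 3.1. Choose increasing bi-Lipschitz bijections $h_i^m$ that converge pointwise to $h_i$. When $z$ is given, choose them to take the common output value at $z_i$. Piecewise linear interpolation, plus a small linear term, provides such maps. Put $y_i^m=h_i^m(x_i)$ and

$$w^m=w+K\sum_{i,j}o_j\,1[y_j>y_i,\ y_j^m\le y_i^m].$$

The levels $y^m$, the functions $(h_i^m)^{-1}$, the outflows $o$ and the input $w^m$ form a process with contents $x$. By dominated convergence, $\int w^m\to W$. Now (14) gives (6), and Lemma A.2 gives (7), since $P\le C_n$. ∎
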